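\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\SS}{\mathrm{SS}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{One-Shot Private Confidence Regions via a Single Gaussian Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandey, Sarkar, Loh and Mukherjee showed that a resampling confidence region
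can be made private by perturbing only its center and its final quantile. We
give a short, self-contained proof of their privacy and utility theorems. It
covers global and smooth sensitivity and both resampling schemes, with the same
algorithms and constants. The original analysis of the smooth-sensitivity
algorithm rests on Blackwell's theorem, the adaptive composition theorem for
Gaussian differential privacy (GDP), and a further composition theorem for
approximate GDP. We use none of these. We split a Gaussian of fixed variance
off the noise. Outside an event of probability $\delta$, changing one record
then amounts to translating a standard Gaussian vector by at most $\mu$, and
$(\mu,\delta)$-GDP follows from one application of the Neyman--Pearson lemma.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a parameter $\theta_0\in\R^d$ is estimated by
$\widehat\theta_n=\theta(D)$, where $D$ consists of $n$ i.i.d.\ records.
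Subsampling \cite{PRW99} and the $m$-out-of-$n$ bootstrap \cite{BGZ97} build a
confidence ball around $\widehat\theta_n$. They recompute the estimator on $B$
resamples of size $m$ and take a rescaled quantile of the deviations as the
radius. If the records are sensitive, both the center and the radius must be
protected.

Pandey, Sarkar, Loh and Mukherjee \cite{PSLM26} add Gaussian noise to these two
quantities only. Their main result is that the ball is then private at every
sample size and has asymptotically exact coverage. It has two forms. Their
Theorem~4.2 concerns the algorithm \texttt{CR-GS} for \emph{mean-like}
estimators, which have small global sensitivity. Their Theorem~5.6 concerns
\texttt{CR-SS} for \emph{S-friendly} estimators, which need only have small
smooth sensitivity on typical data.

The difficulty lies in the privacy of \texttt{CR-SS}. There the noise level is
itself random and depends on the data. Measured in units of that level, the
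effect of one record is a random shift, and with small probability it is too
large. For this reason \cite{PSLM26} treat the algorithm as an adaptive sequence
of approximately private releases, and they develop a composition theory for
such releases. We ask:

\medskip
\emph{Can the whole algorithm be analyzed as one non-adaptive Gaussian shift?}

\subsection{Our contributions}

It can. For independent standard Gaussian vectors $G,Y,Y'$ and $b\ge h\ge0$,
\begin{equation}\label{eq:split}
bG\ \overset{d}{=}\ hY+\sqrt{b^2-h^2}\,Y'.
\end{equation}
We take $b$ to be the random noise level. Privacy compares two fixed datasets,
so $h$ may be a constant chosen for that pair. The term $hY$ absorbs the change
in the statistic through a shift that does not depend on $b$, and the other
term is post-processing. This leads to the following.

\begin{itemize}
\item We prove the privacy of both algorithms without any composition theorem
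(Theorems~\ref{thm:gs} and~\ref{thm:ss}). The only fact about privacy that we
use is the Neyman--Pearson bound for a Gaussian shift, whose proof we include.
\item We prove both utility guarantees from one sensitivity lemma and one
coverage lemma. The rate conditions come out slightly weaker than in
\cite{PSLM26}, since the factors $\sqrt{\log(1/\rho)}$ are not needed.
\end{itemize}

\subsection{Comparison with the existing proof}

The proof in \cite{PSLM26} is the only earlier one that we know of.
Table~\ref{tab:compare} compares it with ours. The main simplification is in
the first two rows. Our bounds on the sensitivity of the quantile and on the
size of the noise follow \cite{PSLM26}, and we reprove them in full. The general
statements in their Propositions~5.1 and~5.3 and Lemma~5.4 are not needed here,
and we do not reprove those.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
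\begin{tabularx}{\textwidth}{@{}p{0.2\textwidth}XX@{}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{PSLM26}} & \textbf{This paper}\\
\midrule
One release with a random noise level
& Hybrid law, total variation estimate and the adaptive composition theorem of
\cite{DRS22} (Lemma~5.4)
& The identity \eqref{eq:split} (Lemma~\ref{lem:split})\\
Center and radius together
& Characterization of approximate GDP by Blackwell's theorem
(Proposition~5.1), then maximal couplings and adaptive composition again
(Proposition~5.3)
& Concatenate two shift vectors and apply Neyman--Pearson once\\
Multiplicity
& Union bound, Chernoff bound and a case analysis
& Union bound, solved directly\\
Coverage
& Slutsky's theorem and a sandwich argument for the random cutoff, for each
algorithm
& Slutsky's theorem, applied once to a difference\\
\bottomrule
\end{tabularx}
\caption{The ingredients of the two proofs.}
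\label{tab:compare}
\end{table}

\section{Related Work}

Earlier private resampling methods, such as \cite{CDK24} and \cite{DG25},
privatize the estimator on every resample. The one-shot algorithms studied
here, and the definition of $(\mu,\delta)$-GDP that we use, are those of
\cite{PSLM26}. They build on smooth sensitivity \cite{NRS07}, on
Propose-Test-Release (PTR) \cite{DL09}, and on the private release of an upper
bound for the local sensitivity \cite{KRSY11}. A general form of PTR is given
in \cite{RZW23}.

Our argument has three precedents. First, Dong, Roth and Su \cite{DRS22}
introduced GDP and connected it to Blackwell's theorem \cite{Bla53}, by which a
GDP mechanism restricted to two neighbors is a randomized function of a
Gaussian shift. Smith and Thakurta \cite{ST22} construct such a function
explicitly to prove fully adaptive composition, a result obtained independently
in \cite{KTH22}. They supply missing variance with independent Gaussian noise,
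generated through an online Cholesky factorization. Their work is the closest
to ours in technique, and \eqref{eq:split} is a scalar form of the same
standard device. Second, Bun and Steinke \cite[Lemma~19]{BS19} use the fact
that a log-normal factor turns a change in smooth sensitivity into a Gaussian
shift. They bound the change of location separately and combine the two bounds
by a triangle inequality. Third, like the hybrid law in
\cite[Lemma~5.4]{PSLM26}, our construction is exact on one of the two datasets,
so that $\delta$ is paid only once. What we add is a choice of splitting that
turns all of \texttt{CR-SS} into a single shift.

\section{Preliminaries}

All norms are Euclidean, all maps are measurable, $x_+=\max\{x,0\}$, and $\Phi$
is the standard normal distribution function. Throughout, $\mu>0$,
$\alpha,\rho\in(0,1)$ and $1\le m<n$.

\subsection{Sensitivity and Gaussian differential privacy}

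We write $D\sim D'$ if $D,D'\in\cX^N$ differ in one record.

\begin{definition}[Smooth upper bound \cite{NRS07}]\label{def:smooth}
Let $\beta\ge0$. A function $s:\cX^N\to[0,\infty)$ is a $\beta$-smooth upper
bound for $f:\cX^N\to\R^k$ if
\[
\|f(D)-f(D')\|\le s(D)\le e^\beta s(D')\qquad\text{for all }D\sim D'.
\]
\end{definition}

In particular, a constant that bounds the global sensitivity is a $0$-smooth
upper bound. Next, put $H_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$ for $p\in[0,1]$.

\begin{definition}[Exact and approximate GDP \cite{DRS22,PSLM26}]
An algorithm $\cA$ is $(\mu,\delta)$-GDP if, for all $D\sim D'$ and every test
$\phi$ with values in $[0,1]$,
\begin{equation}\label{eq:gdp}
\E\,\phi(\cA(D'))\le H_\mu\bigl(\E\,\phi(\cA(D))\bigr)+\delta.
\end{equation}
It is $\mu$-GDP if this holds with $\delta=0$.
\end{definition}

Since $H_\mu$ is increasing, \eqref{eq:gdp} says exactly that a test with
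type~I error at most $p$ has type~II error at least
$(\Phi(\Phi^{-1}(1-p)-\mu)-\delta)_+$. This is Definition~5.2 of \cite{PSLM26}.

The next lemma is the classical Neyman--Pearson bound, with an independent
variable $S$ carried along. In our applications $S$ lists the resampled
indices.

\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $S$ take finitely many values, let $\xi\sim\cN(0,I_k)$ be independent of
$S$, and let $v=v(S)\in\R^k$ satisfy $\|v\|\le\mu$. For every function $\psi$
with values in $[0,1]$,
\[
\E\,\psi(S,\xi+v)\le H_\mu\bigl(\E\,\psi(S,\xi)\bigr).
\]
\end{lemma}

Appendix~\ref{app:aux} gives the proof.

\subsection{Assumptions on the resampling scheme}

Let $S=(S_1,\dots,S_B)$ consist of independent resamples of the indices $[n]$,
drawn independently of the data. In sampling without replacement (WOR), $S_i$
is a uniform $m$-subset. In sampling with replacement (WR), it consists of $m$
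independent uniform indices. Write $D[S_i]\in\cX^m$ for the corresponding
records. Given scaling factors $\tau_N>0$, define
\begin{equation}\label{eq:Q}
Q_{n,m}=Q_{n,m}(D)=\tau_m\cdot\mathrm{Quantile}_{1-\alpha}
\bigl(\|\theta(D[S_i])-\theta(D)\|:\ i\in[B]\bigr).
\end{equation}
Privacy requires no assumption on the data. For coverage we assume that the
non-private procedure is valid. Limits are taken as $n\to\infty$ with $\alpha$
fixed, and the other parameters may depend on $n$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $T_n:=\tau_n\|\widehat\theta_n-\theta_0\|$ converges in distribution to a
law with continuous distribution function $F$.
\item $\tau_m/\tau_n\to0$.
\item $Q_{n,m}\to q:=F^{-1}(1-\alpha)$ in probability.
\end{enumerate}
\end{assumption}

All three conditions are part of Assumption~3.8 of \cite{PSLM26}. The third is
the last clause of its item~4, which the proofs there also use.

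\section{Confidence regions for mean-like estimators}

The tools in this section serve both algorithms.

\subsection{Multiplicity and the sensitivity of the quantile}

For WOR put $\kappa=1$. For WR use the threshold of \cite{PSLM26},
\begin{equation}\label{eq:kappa}
\kappa=\min\{m,\lceil A/w\rceil-1\},\qquad
\text{where } A=\log\frac{Bn}{\rho}
\text{ and } w>0 \text{ solves } we^w=\frac{nA}{em}.
\end{equation}
Call $S$ \emph{accepted} if no index occurs more than $\kappa$ times in any one
$S_i$, and \emph{rejected} otherwise.

\begin{proposition}[Multiplicity]\label{prop:mult}
$S$ is rejected with probability at most $\rho$. In particular, $\kappa\ge1$.
\end{proposition}

\begin{lemma}[Sensitivity of the quantile]\label{lem:sens}
Let $\beta\ge0$, and let $\SS_\beta$ be a $\beta$-smooth upper bound for
$\theta$ on datasets of sizes $m$ and $n$. Put
\begin{equation}\label{eq:sQ}
s_Q(D)=\tau_m\Bigl(r\max_{i\in[B]}\SS_\beta(D[S_i])+\SS_\beta(D)\Bigr),
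\qquad r=\sum_{j=0}^{\kappa-1}e^{j\beta}.
\end{equation}
For every accepted $S$, the function $s_Q$ is a $\kappa\beta$-smooth upper
bound for $Q_{n,m}$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:aux}.

\subsection{The algorithm and its guarantee}

The two algorithms of \cite{PSLM26} have the following common form.
\begin{enumerate}
\item Draw $S$. If it is rejected, return $\bot$.
\item Choose noise levels $\nu,\sigma\ge0$.
\item Draw fresh independent $G_1\sim\cN(0,I_d)$ and $G_2\sim\cN(0,1)$, and
return
\begin{equation}\label{eq:output}
\widetilde\theta_n=\widehat\theta_n+\nu G_1,\qquad
\widetilde Q_{n,m}=(Q_{n,m}+\sigma G_2)_+ .
\end{equation}
\end{enumerate}
The confidence region is
$\cC=\{x\in\R^d:\|x-\widetilde\theta_n\|<\widetilde Q_{n,m}/\tau_n\}$, and it
is empty if the output is $\bot$. Its radius is, by definition,
\begin{equation}\label{eq:radius}
\frac{\widetilde Q_{n,m}}{\tau_n}
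=\Bigl(\frac{Q_{n,m}}{\tau_n}+\sigma_{\rm priv}G_2\Bigr)_+,
\qquad \sigma_{\rm priv}:=\frac{\sigma}{\tau_n}.
\end{equation}

\begin{lemma}[Coverage]\label{lem:cover}
Suppose that Assumption~\ref{ass} holds, that $\rho\to0$, and that the possibly
random noise levels satisfy $\tau_n\sqrt d\,\nu+\sigma\to0$ in probability.
Then $\Pr(\theta_0\in\cC)\to1-\alpha$.
\end{lemma}

Let $\Delta_N$ bound the global sensitivity of $\theta$ on $\cX^N$. The
algorithm \texttt{CR-GS} takes
\begin{equation}\label{eq:gs}
\nu=\frac{\sqrt2\,\Delta_n}{\mu},\qquad
\sigma=\frac{\sqrt2\,\tau_m(\kappa\Delta_m+\Delta_n)}{\mu}.
\end{equation}

\begin{theorem}[Privacy and utility of \texttt{CR-GS}]\label{thm:gs}
In both sampling modes, \texttt{CR-GS} is $\mu$-GDP, and its radius is
\eqref{eq:radius} with
$\sigma_{\rm priv}=\sqrt2\,\tau_m(\kappa\Delta_m+\Delta_n)/(\mu\tau_n)$.
If Assumption~\ref{ass} holds, $\rho\to0$ and $\tau_n\sqrt d\,\nu+\sigma\to0$,
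then $\Pr(\theta_0\in\cC)\to1-\alpha$.
\end{theorem}

This contains Theorem~4.2 of \cite{PSLM26}, which assumes the stronger
condition
\[
\sigma\sqrt{2\log(1/\rho)}+\tau_n\nu\bigl(\sqrt d+\sqrt{2\log(1/\rho)}\bigr)\to0.
\]
We prove Lemma~\ref{lem:cover} in Appendix~\ref{app:aux} and
Theorem~\ref{thm:gs} in Appendix~\ref{app:gs}.

\section{Confidence regions for S-friendly estimators}

\subsection{Splitting the noise in Propose-Test-Release}

Let $\beta,\lambda>0$ and $z\in\R$, and let $s$ be a $\beta$-smooth upper bound
for $f:\cX^n\to\R^k$. The PTR mechanism of \cite{PSLM26} draws $Z\sim\cN(0,1)$
and releases a sample from $\cN(f(D),b_D(Z)^2I_k)$, where
\begin{equation}\label{eq:b}
b_D(x)=\frac{s(D)}{\lambda}\exp\Bigl(\frac{\beta}{\lambda}(x+z)\Bigr).
\end{equation}
On a fixed pair of neighbors, this mechanism is a function of a Gaussian shift
except when $Z<-z$.

\begin{lemma}[Noise splitting]\label{lem:split}
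Let $\xi=(Z,Y,Y')$ be a standard Gaussian vector in $\R\times\R^k\times\R^k$.
For each pair $D\sim D'$ there are a map $\Psi$ and a nonrandom vector $v$ with
$\|v\|^2\le2\lambda^2$ such that, conditionally on $Z$,
\begin{enumerate}
\item[(a)] $\Psi(\xi)\sim\cN(f(D),b_D(Z)^2I_k)$;
\item[(b)] $\Psi(\xi+v)\sim\cN(f(D'),b_{D'}(Z)^2I_k)$ whenever $Z\ge-z$.
\end{enumerate}
\end{lemma}

The shift in $Z$ changes the noise level, the shift in $Y$ changes the mean,
and $Y'$ is not shifted. Appendix~\ref{app:split} writes down $\Psi$ and $v$.

\subsection{The algorithm and its guarantee}

Let $\beta>0$, $\delta\in(0,1)$ and $z=\Phi^{-1}(1-\delta/2)$. Let $\SS_\beta$
and $s_Q$ be as in Lemma~\ref{lem:sens}. The algorithm \texttt{CR-SS} draws
fresh independent $Z_1,Z_2\sim\cN(0,1)$ and takes
\begin{equation}\label{eq:ss}
\nu=\frac{2\,\SS_\beta(D)}{\mu}\exp\Bigl(\frac{2\beta}{\mu}(Z_1+z)\Bigr),
\qquad
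\sigma=\frac{2\,s_Q(D)}{\mu}\exp\Bigl(\frac{2\kappa\beta}{\mu}(Z_2+z)\Bigr).
\end{equation}
These are two instances of \eqref{eq:b} with $\lambda=\mu/2$.

\begin{theorem}[Privacy and utility of \texttt{CR-SS}]\label{thm:ss}
In both sampling modes, the following hold.
\begin{enumerate}
\item[(i)] \texttt{CR-SS} is $(\mu,\delta)$-GDP for every $\beta>0$.
\item[(ii)] Take
\begin{equation}\label{eq:beta}
\beta=\frac1{2\kappa}\min\Bigl\{1,\frac{\mu}{4\sqrt{\log(B/(\delta\rho))}}\Bigr\},
\end{equation}
and let $\Gamma_{n,\rho}$ and $\Gamma_{m,\rho/B}$ be numbers such that
\begin{equation}\label{eq:Gamma}
\Pr\bigl(\SS_\beta(D)>\Gamma_{n,\rho}\bigr)\le\rho,\qquad
\Pr\bigl(\SS_\beta(D[S_1])>\Gamma_{m,\rho/B}\bigr)\le\rho/B.
\end{equation}
With probability at least $1-4\rho$, the algorithm returns a region with radius
\eqref{eq:radius}, where
\[
\sigma_{\rm priv}\le\frac{2\tau_m}{\mu\tau_n}
\bigl(e^2\kappa\,\Gamma_{m,\rho/B}+e\,\Gamma_{n,\rho}\bigr).
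\]
\item[(iii)] In the setting of (ii), suppose that Assumption~\ref{ass} holds,
that $\rho\to0$, and that
\begin{equation}\label{eq:rates}
\Gamma_{n,\rho}=o\Bigl(\frac{\mu}{\tau_n\sqrt d}\Bigr),\qquad
\Gamma_{m,\rho/B}=o\Bigl(\frac{\mu}{\tau_m\kappa}\Bigr).
\end{equation}
Then $\Pr(\theta_0\in\cC)\to1-\alpha$.
\end{enumerate}
\end{theorem}

This contains Theorem~5.6 of \cite{PSLM26}, whose rate conditions have the
larger denominators $\tau_n(\sqrt d+\sqrt{\log(1/\rho)})$ and
$\tau_m\kappa\sqrt{\log(1/\rho)}$. Appendix~\ref{app:ss} gives the proof.

\begin{remark}[The tail hypothesis]\label{rem:tail}
In \cite{PSLM26} the tail bound on $\SS_\beta$ is assumed for datasets of each
size, without naming their law, and the proof applies it to $D$ and to the
resamples. Condition \eqref{eq:Gamma} records exactly these two uses. A WOR
resample is itself an i.i.d.\ sample from the population. A WR resample is not,
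and the hypothesis must be read as covering it. With a bound for i.i.d.\
samples alone, the coverage statement is false (Appendix~\ref{app:tail}).
\end{remark}

\section{Conclusion}

For a fixed pair of neighbors, \texttt{CR-GS} is a function of a Gaussian
vector that is shifted in two blocks, each by at most $\mu/\sqrt2$. After its
noise is split, and outside an event of probability $\delta$, \texttt{CR-SS} is
a function of a Gaussian vector that is shifted in four blocks, each by at most
$\mu/2$. In both cases the total shift has length at most $\mu$, which accounts
for the privacy parameter.

\appendix
\bigskip
\noindent
Appendix~\ref{app:aux} proves the tools shared by the two algorithms.
Appendix~\ref{app:gs} treats \texttt{CR-GS} and Appendix~\ref{app:ss} treats
\texttt{CR-SS}. Appendix~\ref{app:tail} supports Remark~\ref{rem:tail} and is
not used in any proof.

\section{Auxiliary Results}\label{app:aux}

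\subsection{Proof of Lemma~\ref{lem:shift}}

By appending to $\xi$ and $v$ a coordinate that $\psi$ ignores, we may assume
that $\|v(S)\|=\mu$ for every value of $S$. Let $P_0$ and $P_1$ be the laws of
$(S,\xi)$ and $(S,\xi+v)$. The statistic $U(S,x)=\langle v(S),x\rangle/\mu$ has
law $\cN(0,1)$ under $P_0$ and $\cN(\mu,1)$ under $P_1$, and
$dP_1/dP_0=e^{\mu U-\mu^2/2}$.

Let $p=\E_{P_0}\psi$. If $p\in\{0,1\}$, the claim follows because $P_0$ and
$P_1$ have the same null sets. Otherwise put $c=-\Phi^{-1}(p)$, so that
$P_0(U>c)=p$. Integrating the pointwise inequality
\[
\bigl(\psi-\mathbf 1\{U>c\}\bigr)
\bigl(e^{\mu U-\mu^2/2}-e^{\mu c-\mu^2/2}\bigr)\le0
\]
against $P_0$ gives $\E_{P_1}\psi\le P_1(U>c)=H_\mu(p)$. \qed

\subsection{Proof of Proposition~\ref{prop:mult}}

Rejection is impossible under WOR or when $\kappa=m$. Otherwise it means that
some index fills $k=\lceil A/w\rceil$ positions of some resample. By
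\eqref{eq:kappa}, $k\ge A/w=e^w\cdot em/n$. A union bound over the resample,
the index and the positions therefore gives
\[
\Pr(S\text{ is rejected})\le Bn\binom mk n^{-k}
\le Bn\Bigl(\frac{em}{nk}\Bigr)^k\le Bn\,e^{-wk}\le Bn\,e^{-A}=\rho.
\]
The threshold $0$ would reject with probability one, so $\kappa\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}

Let $D\sim D'$. We can turn $D[S_i]$ into $D'[S_i]$ by changing at most
$\kappa$ entries, one at a time. Each change multiplies $\SS_\beta$ by at most
$e^\beta$, so change number $j+1$ moves $\theta$ by at most
$e^{j\beta}\SS_\beta(D[S_i])$. Hence
\[
\SS_\beta(D'[S_i])\le e^{\kappa\beta}\SS_\beta(D[S_i]),\qquad
\|\theta(D'[S_i])-\theta(D[S_i])\|\le r\,\SS_\beta(D[S_i]).
\]
The first inequality and $\kappa\ge1$ give $s_Q(D')\le e^{\kappa\beta}s_Q(D)$.
By the second, each distance in \eqref{eq:Q} changes by at most
$s_Q(D)/\tau_m$. The same then holds for their quantile, because a quantile is
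monotone in each argument and commutes with adding a common constant. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Define the output by \eqref{eq:output} even when $S$ is rejected. By
Proposition~\ref{prop:mult}, this changes the coverage probability by at most
$\rho\to0$. Coverage is now the event that
$R_n:=\tau_n\|\widetilde\theta_n-\theta_0\|-\widetilde Q_{n,m}$ is negative.
Since $Q_{n,m}\ge0$,
\[
|R_n-(T_n-q)|\le\tau_n\nu\|G_1\|+\sigma|G_2|+|Q_{n,m}-q|.
\]
The right side tends to zero in probability, as $\E\|G_1\|^2=d$. By Slutsky's
theorem, $R_n$ has the same limit law as $T_n-q$. That law has no atoms, so
$\Pr(R_n<0)\to F(q)=1-\alpha$. \qed

\section{Proof of Theorem~\ref{thm:gs}}\label{app:gs}

Fix $D\sim D'$. For accepted $S$, Lemma~\ref{lem:sens} with $\beta=0$ and the
choice \eqref{eq:gs} let us write
\[
\theta(D')=\theta(D)+\nu v_1,\qquad Q_{n,m}(D')=Q_{n,m}(D)+\sigma v_2,
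\qquad \|v_1\|,|v_2|\le\mu/\sqrt2.
\]
Put $v=(v_1,v_2)$ for accepted $S$ and $v=0$ for rejected $S$, so that
$\|v\|\le\mu$. The output on $D'$ with noise $\xi=(G_1,G_2)$ equals the output
on $D$ with noise $\xi+v$. Lemma~\ref{lem:shift} thus gives \eqref{eq:gdp} with
$\delta=0$. The remaining claims are \eqref{eq:radius} and
Lemma~\ref{lem:cover}. \qed

\section{Proofs for \texttt{CR-SS}}\label{app:ss}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Put $h=s(D')/\lambda$. By Definition~\ref{def:smooth}, we can write
\[
s(D')=e^{\beta a/\lambda}s(D),\qquad f(D')=f(D)+hu,
\qquad\text{with } |a|\le\lambda,\ \|u\|\le\lambda.
\]
(If $h=0$, take $a=0$ and $u=0$.) The first equation says that
$b_D(x+a)=b_{D'}(x)$. With $c(x)=\min\{b_D(x),h\}$, define
\[
v=(a,u,0),\qquad
\Psi(x,y,y')=f(D)+c(x)\,y+\sqrt{b_D(x)^2-c(x)^2}\;y'.
\]
Then $\|v\|^2\le2\lambda^2$, and (a) follows from \eqref{eq:split}. If
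$Z\ge-z$, then $b_D(Z+a)=b_{D'}(Z)\ge h$ by \eqref{eq:b}. So $c(Z+a)=h$, and
\[
\Psi(\xi+v)=\underbrace{f(D)+hu}_{=\,f(D')}{}+hY+\sqrt{b_{D'}(Z)^2-h^2}\;Y'.
\]
Now (b) also follows from \eqref{eq:split}. \qed

\subsection{Proof of Theorem~\ref{thm:ss}: privacy}

Let $\cA$ denote \texttt{CR-SS}, fix $D\sim D'$, and put $\lambda=\mu/2$. For
accepted $S$, apply Lemma~\ref{lem:split} to $\theta$ with its $\beta$-smooth
bound $\SS_\beta$, and to $Q_{n,m}$ with the $\kappa\beta$-smooth bound $s_Q$
of Lemma~\ref{lem:sens}. This gives $(\Psi_1,v_1)$ and $(\Psi_2,v_2)$. Take
standard Gaussian vectors $\xi_j=(Z_j,Y_j,Y_j')$, independent of each other and
of $S$, and set
\[
\xi=(\xi_1,\xi_2),\qquad v=(v_1,v_2),\qquad
\Psi(S,\xi)=\bigl(\Psi_1(\xi_1),\,\Psi_2(\xi_2)_+\bigr).
\]
For rejected $S$, set $v=0$ and $\Psi(S,\xi)=\bot$. Then $v$ is a function of
$S$ alone, and $\|v\|^2\le4\lambda^2=\mu^2$.

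Condition on $(S,Z_1,Z_2)$. For accepted $S$, the two components of the output
are then independent, both in $\cA$ and in $\Psi$. By (a), $\Psi(S,\xi)$ has
the conditional law of $\cA(D)$. By (b), $\Psi(S,\xi+v)$ has the conditional
law of $\cA(D')$ unless $\min\{Z_1,Z_2\}<-z$, an event of probability at most
$2\Phi(-z)=\delta$. For any test $\phi$, Lemma~\ref{lem:shift} with
$\psi=\phi\circ\Psi$ therefore gives
\[
\E\,\phi(\cA(D'))\le\E\,\phi\bigl(\Psi(S,\xi+v)\bigr)+\delta
\le H_\mu\bigl(\E\,\phi(\cA(D))\bigr)+\delta.
\]
This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:ss}: utility}

Let $L=\log(B/(\delta\rho))$ and $t=\sqrt{2L}$. The Gaussian tail bound gives
$1-\Phi(t)\le\frac12e^{-t^2/2}=\delta\rho/(2B)$. Hence $z\le t$ and
$\Pr(\max\{Z_1,Z_2\}>t)\le\rho$. Combine this with
Proposition~\ref{prop:mult} and \eqref{eq:Gamma}. With probability at least
$1-4\rho$, $S$ is accepted and
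\[
Z_1,Z_2\le t,\qquad \SS_\beta(D)\le\Gamma_{n,\rho},\qquad
\max_{i\in[B]}\SS_\beta(D[S_i])\le\Gamma_{m,\rho/B}.
\]
On this event, \eqref{eq:beta} bounds both exponents in \eqref{eq:ss} by
$2t/(4\sqrt L)<1$. It also gives $r\le\kappa e^{\kappa\beta}\le e\kappa$. Thus
\[
\nu\le\frac{2e\,\Gamma_{n,\rho}}{\mu},\qquad
\sigma\le\frac{2\tau_m}{\mu}
\bigl(e^2\kappa\,\Gamma_{m,\rho/B}+e\,\Gamma_{n,\rho}\bigr),
\]
which proves (ii). Under the hypotheses of (iii), these bounds, together with
\eqref{eq:rates} and $\tau_m/\tau_n\to0$, show that
$\tau_n\sqrt d\,\nu+\sigma\to0$ in probability. Lemma~\ref{lem:cover} now
proves (iii). \qed

\section{The tail hypothesis under sampling with replacement}\label{app:tail}

Let $\theta$ be the sample mean on $\cX=[0,1]$, with uniform data. Use WR
sampling with $\tau_N=\sqrt N$, $m=\lceil n^{3/4}\rceil$, $B=n$, $\rho=1/n$,
and fixed $\mu$ and $\delta$. Assumption~3.8 of \cite{PSLM26} holds, by the
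classical consistency of the $m$-out-of-$n$ bootstrap for a bounded mean. In
\eqref{eq:kappa} we have $A=3\log n$ and $w\sim\frac14\log n$. So $\kappa$ is
bounded, and \eqref{eq:beta} gives $\beta\asymp(\log n)^{-1/2}$.

For $D\in\cX^N$, let $J(D)$ be $N$ minus the number of distinct records.
Changing one record changes $J$ by at most one, so
$\SS_\beta(D)=e^{\beta J(D)}/N$ is a $\beta$-smooth upper bound for the mean.
On i.i.d.\ samples it equals $1/N$ almost surely, and the choice
$\Gamma_{N,\eta}=1/N$ meets the rate conditions of \cite{PSLM26}.

On a resample, however, $J(D[S_1])$ has mean $m-n+n(1-1/n)^m\sim\sqrt n/2$. Its
variance is at most $m=o(n)$ by the Efron--Stein inequality, since each of the
$m$ draws affects it by at most one. So $J(D[S_1])\ge\sqrt n/4$ with
probability tending to one, and \eqref{eq:ss} gives $\sigma\to\infty$ in
probability. Meanwhile $Q_{n,m}$ and $\tau_n|\widetilde\theta_n-\theta_0|$ stay
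bounded in probability. Up to an event of vanishing probability, the region
therefore covers $\theta_0$ exactly when $G_2>0$. The coverage tends to $1/2$
for every $\alpha$.

\end{document}
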